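\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathsf{T}}
\def\htheta{\hat{\theta}}
\def\kronset{\mathcal{T}_{n,d}^k}
\def\hmax{h_{\max}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\title{Multivariate Trend Filtering without Singular Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of
\citet{swht}, which bounds the error of Kronecker trend filtering (KTF) for
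every order $k \geq 0$ and lattice dimension $d \geq 1$. The existing proof
depends on the incoherence of the singular vectors of a higher-order difference
matrix, obtained from approximations to Toeplitz eigenvectors. Ours uses no
spectral information. We undo the differences by cumulative summation inside
dyadic blocks, and combine the block sizes by the Pythagorean theorem. The phase
transition at $d=2(k+1)$ is then the point at which a geometric series changes
from growing to decaying.

The argument recovers the original tuning parameters and logarithmic factors in
all three regimes, and it bounds the error in expectation at every sample size.
One further step removes the logarithmic factor when $d<2(k+1)$. We also give
short proofs of the lower bounds showing that KTF is minimax optimal up to
logarithms, and that linear smoothers are not.
\end{abstract}

\section{Introduction}

Suppose that we observe one noisy value at each of the $n=N^d$ points of a
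regular lattice, which we identify with $[N]^d$, where $[N]=\{1,\ldots,N\}$. In
vector form,
\begin{equation}
\label{eq:model}
y = \theta_0 + \epsilon, \qquad \epsilon \sim N(0,\sigma^2 I_n).
\end{equation}
The goal is to estimate $\theta_0 \in \R^n$ when its differences of order $k+1$
along the coordinate axes are small in $\ell_1$ norm. Such a signal may be rough
in some places and smooth in others. \citet{swht} proved that penalizing this
$\ell_1$ norm gives a nearly minimax estimator for all $k$ and $d$. The
difficult part of their theory is the upper bound, their Theorem 3 (we follow the
numbering of the arXiv preprint). This paper proves that theorem using elementary
linear algebra and a Gaussian tail bound.

\subsection{Review: Kronecker trend filtering}

Fix integers $k \geq 0$, $d \geq 1$ and $N \geq k+2$, and put
$$
m = k+1, \qquad s = m/d.
$$
Let $\Delta \in \R^{(N-m)\times N}$ be the forward difference matrix of order
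$m$, so that $(\Delta v)_i = \sum_{a=0}^m (-1)^{m-a}\binom{m}{a} v_{i+a}$. The
matrix
$$
D_j = I_N^{\otimes (j-1)} \otimes \Delta \otimes I_N^{\otimes (d-j)}
$$
applies $\Delta$ along coordinate $j$. Stacking $D_1,\ldots,D_d$ vertically gives
the penalty matrix $D$, which has at most $dn$ rows. The KTF estimator and the
Kronecker total variation (KTV) class are
\begin{equation}
\label{eq:ktf}
\htheta = \argmin_{\theta \in \R^n} \; \frac12 \|y-\theta\|_2^2 + \lambda
\|D\theta\|_1, \qquad
\kronset(C_n) = \{\theta \in \R^n : \|D\theta\|_1 \leq C_n\}.
\end{equation}
Dividing $y$, $\theta_0$ and $\lambda$ by $\sigma$, we may and do assume
$\sigma=1$. We write $a \lesssim b$ if $a \leq cb$ for a constant $c$ depending
only on $k,d$, and $a \asymp b$ if also $b \lesssim a$.

\subsection{Related work}

KTF was introduced by \citet{swst}, who analyzed the case $d=2$. It includes
univariate trend filtering, whose rates are due to \citet{mvdg} and
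\citet{tibs}, and total variation (TV) denoising on grids, whose rates are due to
\citet{hr} and \citet{swt}.

\paragraph{Spectral proofs.}
The only proof we know for general $k$ and $d$ is that of \citet{swht}. It starts
from a theorem of \citet{wsst} on penalty matrices with incoherent singular
vectors. Incoherence for $\Delta$, the hardest step, is imported from
\citet{swst}, where it comes from approximation results for eigenvectors of
Toeplitz matrices. It is then transferred from $\Delta$ to $D$. Finally, the
singular values of $D$ are compared with eigenvalues of the grid Laplacian by
interlacing, and the resulting lattice sums are estimated. \citet{sbsm} also work
spectrally in treating exponential families. For $k=0$ the singular vectors are
explicit trigonometric vectors, which \citet{hr} exploit. We replace all of this
spectral analysis by Lemma \ref{lem:scale} and Proposition \ref{prop:inverse}.

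\paragraph{Projection arguments.}
We keep the usual statistical strategy, in which a low-dimensional part of the
noise is projected out and the rest is dominated by the penalty
\citep{wsst,hr,dhl}. The form we use, Lemma \ref{lem:basic}, is standard and close
to the viewpoint of \citet{oh}. \citet{ova,ovb} carry out this strategy with
projections defined by a mesh, for univariate trend filtering and for Vitali
variation penalties. In those problems the penalty has full row rank and can be
rewritten as a lasso penalty. For $d \geq 2$, the rows of $D$ are linearly
dependent, and a suitable inverse has to be chosen.

\paragraph{Piecewise polynomials and wavelets.}
Our tools are classical. Piecewise polynomial approximation on dyadic cubes goes
back to \citet{bs}, and the differences of our projections are discrete versions
of the multiwavelet projections of \citet{alpert}. Lemma \ref{lem:scale} is a
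matrix form of the Nikolskii and Jackson inequalities \citep{dl}. For $k=0$, links
between TV and wavelet coefficients were developed by \citet{cdpx}, and used for
recovery and estimation by \citet{nw} and \citet{alm}. \citet{cg} use piecewise
polynomial approximation to analyze regression trees over TV classes with $k=0$ or
$d=1$. Our contribution is to use these tools to build an explicit approximate
left inverse of $D$, which is all that the analysis of KTF requires.

\subsection{Summary and outline}

\begin{itemize}
\item Section \ref{sec:properties} constructs a decomposition $I = P + BD$, where
  $P$ is a projection of low rank and the columns of $B$ are short.
\item Section \ref{sec:theory} deduces the main result, Theorem \ref{thm:main}.
  It then gives three complements: an upper bound with no logarithm for $s>1/2$,
  the minimax lower bound, and the rates for linear smoothers.
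\item Section \ref{sec:discussion} discusses what the argument leaves open.
\item Appendix \ref{app:main} contains the entire proof of Theorem
  \ref{thm:main}. The complements are proved in Appendix \ref{app:more}. Neither
  appendix relies on a result from the papers cited above.
\end{itemize}

\section{Basic properties}
\label{sec:properties}

For a matrix $X$, let $\|X\|_{1\to p}$ be the largest $\ell_p$ norm of a column,
which is also the operator norm from $\ell_1$ to $\ell_p$. We will use the
elementary relations
$$
\|XY\|_{1\to p} \leq \|X\|_{1\to p}\|Y\|_{1\to 1}, \qquad
\|X\otimes Y\|_{1\to p} = \|X\|_{1\to p}\|Y\|_{1\to p}.
$$

\subsection{Piecewise polynomial projections}

A \emph{scale} is a number $h \in \{1,2,4,\ldots,\hmax\}$, where $\hmax$ is the
largest power of two not exceeding $N$. Sums over $h$ always run over scales.
Given a scale $h$, cut $[N]$ after every multiple of $h$ that lies in $[h,N-h]$.
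This produces $\lfloor N/h\rfloor$ blocks with lengths in $[h,2h)$, and every cut
at scale $2h$ is also a cut at scale $h$.

Let $\Pi_h$ be the orthogonal projection of $\R^N$ onto the vectors that agree on
each block with a polynomial of degree at most $k$, and set
$P_h = \Pi_h^{\otimes d}$. Then $P_1=I$, the ranges of the orthogonal projections
$P_h$ decrease as $h$ grows, and
\begin{equation}
\label{eq:rank}
\rank(P_h) \leq m^d n / h^d.
\end{equation}

\begin{lemma}
\label{lem:scale}
For every scale $h$, we have $\|P_h\|_{1\to2} \lesssim h^{-d/2}$, and there is a
matrix $R_h$ with
$$
I - P_h = R_h D, \qquad \|R_h\|_{1\to1} \lesssim h^m.
$$
\end{lemma}

The factor $h^m$ is the cost of taking $m$ cumulative sums on a block of length
about $h$.

\subsection{An approximate left inverse}

The matrices $W_h = P_h - P_{2h}$, for $h<\hmax$, project onto mutually orthogonal
subspaces. For a scale $H$, define
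$$
B_H = \sum_{h<H} W_h R_{2h}, \qquad
\rho_H = \begin{cases}
1 & \text{if $s<1/2$}, \\
\sqrt{\log n} & \text{if $s=1/2$}, \\
H^{m-d/2} & \text{if $s>1/2$}.
\end{cases}
$$

\begin{proposition}
\label{prop:inverse}
For every scale $H$,
\begin{equation}
\label{eq:inverse}
I = P_H + B_H D, \qquad
\|B_H\|_{1\to2}^2 \lesssim \sum_{h<H} h^{2m-d} \lesssim \rho_H^2.
\end{equation}
\end{proposition}

\begin{remark}
The sum in \eqref{eq:inverse} accounts for the phase transition. The finest scale
dominates when $2m<d$, the coarsest dominates when $2m>d$, and all scales
contribute equally when $2m=d$.
\end{remark}

\subsection{Review: the basic inequality}

The following deterministic fact connects \eqref{eq:inverse} to the estimator.

\begin{lemma}
\label{lem:basic}
For every vector $u$ with $\|u\|_\infty \leq \lambda$, the solution of
\eqref{eq:ktf} satisfies
$$
\|\htheta-\theta_0\|_2^2 \leq \|\epsilon - D^\T u\|_2^2 + 4\lambda\|D\theta_0\|_1.
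$$
\end{lemma}

The natural choice is $u = B_H^\T \epsilon$, for which
$\epsilon - D^\T u = P_H\epsilon$.

\section{Estimation theory}
\label{sec:theory}

Under model \eqref{eq:model}, let
$$
R(C_n) = \inf_{\tilde\theta} \sup_{\theta_0 \in \kronset(C_n)} \frac1n
\E\|\tilde\theta-\theta_0\|_2^2
$$
be the minimax risk. Define $R_L(C_n)$ in the same way, allowing only estimators
$\tilde\theta = Sy$ with $S$ a fixed matrix.

\subsection{Upper bounds on estimation risk}

\begin{theorem}[\citealp{swht}, Theorem 3, in expectation]
\label{thm:main}
There is a constant $A=A(k,d)$ with the following property. Let $C_n>0$ and
$\theta_0 \in \kronset(C_n)$, fix any $\alpha>0$, and suppose that
$$
\lambda \geq \begin{cases}
A\sqrt{\log n} & \text{if $s<1/2$}, \\
A\log n & \text{if $s=1/2$}, \\
\alpha (\log n)^{\frac{1}{2s+1}} (n/C_n)^{\frac{2s-1}{2s+1}} & \text{if $s>1/2$}.
\end{cases}
$$
Then, for a constant $c$ depending only on $k,d$ (and on $\alpha$ when $s>1/2$),
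\begin{equation}
\label{eq:main}
\frac1n \E\|\htheta-\theta_0\|_2^2 \leq c\bigg(\frac1n + \frac{\lambda
C_n}{n}\bigg).
\end{equation}
\end{theorem}

\begin{remark}
Taking $C_n=\|D\theta_0\|_1$ and applying Markov's inequality gives the original
$O_\P$ statement. That statement specifies $\lambda$ up to a constant factor,
which its proof needs to be large enough to dominate a Gaussian maximum. For
$s<1/2$ no proof can avoid this. The optimality conditions give
$\|y-\htheta\|_\infty \leq 2^m d\lambda$, hence
$\|\htheta-\theta_0\|_2^2 \geq \sum_i (|\epsilon_i| - 2^m d\lambda)_+^2$. If
$\lambda$ is a small multiple of $\sqrt{\log n}$, this grows as a power of $n$,
however small $C_n$ is.
\end{remark}

When $s>1/2$, the logarithm comes only from a union bound. It disappears if we
truncate the noise at a level that depends on the scale, a device borrowed from
wavelet thresholding \citep{dj96,dj98}.

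\begin{theorem}
\label{thm:sharp}
If $s>1/2$, then \eqref{eq:main} holds for all $\theta_0 \in \kronset(C_n)$
whenever $\lambda \geq \alpha (n/C_n)^{\frac{2s-1}{2s+1}}$. In particular, the
choice $\lambda = (n/C_n)^{\frac{2s-1}{2s+1}}$ gives
$$
\frac1n \E\|\htheta-\theta_0\|_2^2 \lesssim \frac1n +
\bigg(\frac{C_n}{n}\bigg)^{\frac{2}{2s+1}}.
$$
\end{theorem}

\begin{remark}
For $d=1$ this rate is known \citep{mvdg,tibs}. For $d \geq 2$ it improves the
bound of \citet{swht} by the factor $(\log n)^{1/(2s+1)}$, and we are not aware of
an earlier proof.
\end{remark}

\subsection{Lower bounds on estimation risk}

\begin{theorem}[\citealp{swht}, Theorem 4]
\label{thm:lower}
For $0<C_n \leq n$,
$$
R(C_n) \gtrsim \frac1n + \frac{C_n}{n} +
\bigg(\frac{C_n}{n}\bigg)^{\frac{2}{2s+1}}.
$$
\end{theorem}

\begin{remark}
The original proof appeals to minimax theorems for $\ell_1$ balls and H\"older
classes. We apply the classical hypercube argument \citep[Chapter 2]{tsybakov}
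directly. Together with the upper bounds, the theorem shows that KTF is minimax
optimal up to constants for $s>1/2$, and up to logarithms for $s \leq 1/2$.
\end{remark}

\subsection{Minimax rates for linear smoothers}

Proposition \ref{prop:inverse} also controls the bias of the linear smoother
$P_H y$. An averaging argument in the manner of \citet{dlm} gives a corresponding
lower bound.

\begin{theorem}[cf.\ \citealp{swht}, Theorem 5]
\label{thm:linear}
For $0<C_n \leq \sqrt n$,
$$
R_L(C_n) \gtrsim \frac1n +
\bigg(\frac{C_n^2}{n}\bigg)^{\min\{1,\frac{1}{2s}\}}.
$$
For a suitable scale $H$, the estimator $P_H y$ attains this rate if
$s \neq 1/2$, and attains it within a factor $\log n$ if $s=1/2$.
\end{theorem}

\begin{remark}
\label{rem:log}
At $s=1/2$, the preprint of \citet{swht} multiplies the second term by
$\log(1+n/C_n^2)$. We do not obtain that factor, and it cannot be present in
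general: for $k=0$ and $d=2$, the sample mean has risk $\lesssim (1+C_n^2)/n$; see
Appendix \ref{app:log}. The rates in Table \ref{tab:rates} are unaffected.
\end{remark}

\subsection{Summary of rates}

Table \ref{tab:rates} specializes the results to the canonical radius
$C_n=n^{1-s}$ of \citet{swht}. When $s \leq 1/2$, its last column follows from
$1 \geq R_L(n^{1-s}) \geq R_L(\sqrt n) \gtrsim 1$.

\begin{table}[htb]
\centering
\renewcommand\arraystretch{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Regime & KTF upper bound & Minimax lower bound & Minimax linear risk \\
\hline
$s<1/2$ & $n^{-s}\sqrt{\log n}$ & $n^{-s}$ & $1$ \\
$s=1/2$ & $n^{-1/2}\log n$ & $n^{-1/2}$ & $1$ \\
$s>1/2$ & $n^{-\frac{2s}{2s+1}}$ & $n^{-\frac{2s}{2s+1}}$ &
$n^{-\frac{2s-1}{2s}}$ \\
\hline
\end{tabular}
\caption{\it\small Rates over $\kronset(n^{1-s})$, from Theorems
\ref{thm:main}--\ref{thm:linear}.}
\label{tab:rates}
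\end{table}

\section{Discussion}
\label{sec:discussion}

The spectral proof amounts to taking $B$ in $I=P+BD$ to be a truncated
pseudoinverse of $D$. Its columns are hard to estimate when $k \geq 1$ because of
the boundary of the lattice. But Lemma \ref{lem:basic} accepts any $B$. Ours is
assembled from operations inside blocks, so a block at the boundary is treated
like any other.

We have not determined the correct power of the logarithm at $s=1/2$. For $k=0$
and $d=2$, \citet{zhang} controls the noise by a quantity of order
$(\log n)^{3/4}$, building on an estimate of Ding and Wirth. This suggests that
the requirement $\lambda \gtrsim \log n$ could be relaxed whenever $d=2(k+1)$. The
union bound used here does not give such an improvement.

\appendix

\section{Proofs for the main theorem}
\label{app:main}

\subsection{Proof of Lemma \ref{lem:scale}}

On a block of length $L$, the projection onto polynomials of degree at most $k$
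has entries of size $\lesssim 1/L$. For $L<m$ this holds because the projection is
the identity. For $L \geq m$ the projection is $VG_L^{-1}V^\T/L$, where
$V_{ia}=(i/L)^a \in [0,1]$ for $i \in [L]$, $0 \leq a \leq k$, and
$G_L=V^\T V/L$. Each $G_L$ is invertible, and so is the limit of $G_L$ as
$L\to\infty$, which is the Gram matrix of $1,t,\ldots,t^k$ on $[0,1]$. Hence
$G_L^{-1}$ is bounded uniformly in $L$, proving the claim. Each column of $\Pi_h$
therefore has fewer than $2h$ nonzero entries, all of size $\lesssim 1/h$, and
$$
\|\Pi_h\|_{1\to1} \lesssim 1, \qquad
\|P_h\|_{1\to2} = \|\Pi_h\|_{1\to2}^d \lesssim h^{-d/2}.
$$

Next define $J_h:\R^{N-m}\to\R^N$ block by block. On the block
$\{b+1,\ldots,b+L\}$, let $J_h z$ be zero if $L \leq m$, and otherwise the
$m$-fold cumulative sum of
$$
(\underbrace{0,\ldots,0}_{m},\, z_{b+1},\ldots,z_{b+L-m}).
$$
A cumulative sum multiplies the $\ell_1$ norm by at most $L<2h$, and different
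blocks use different entries of $z$, so $\|J_h\|_{1\to1} \leq (2h)^m$.
Differencing undoes summation, so $v$ and $J_h\Delta v$ have the same differences
of order $m$ within each block. Thus $v-J_h\Delta v$ is a polynomial of degree at
most $k$ on each block, and $I-\Pi_h$ annihilates it. This says that
$$
I-\Pi_h = T_h\Delta, \qquad\text{where } T_h=(I-\Pi_h)J_h \text{ satisfies }
\|T_h\|_{1\to1} \lesssim h^m.
$$
Telescoping over the coordinates now gives
$$
I-P_h
= \sum_{j=1}^d \Pi_h^{\otimes(j-1)}\otimes(I-\Pi_h)\otimes I_N^{\otimes(d-j)}
= \sum_{j=1}^d \Big(\Pi_h^{\otimes(j-1)}\otimes T_h\otimes
I_N^{\otimes(d-j)}\Big)D_j.
$$
Form $R_h$ by placing the $d$ matrices in parentheses side by side. Each of its
columns has $\ell_1$ norm $\lesssim h^m$. \qed

\subsection{Proof of Proposition \ref{prop:inverse}}

Since $W_hP_{2h}=0$, Lemma \ref{lem:scale} gives
$W_h=W_h(I-P_{2h})=W_hR_{2h}D$. Summing over $h<H$ yields $I-P_H=B_HD$. The
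ranges of the $W_h$ are orthogonal, and $\|W_hv\|_2 \leq \|P_hv\|_2$ for all $v$.
So for each standard basis vector $e_i$,
$$
\|B_He_i\|_2^2 = \sum_{h<H}\|W_hR_{2h}e_i\|_2^2
\leq \sum_{h<H}\|P_h\|_{1\to2}^2\,\|R_{2h}\|_{1\to1}^2
\lesssim \sum_{h<H}h^{2m-d}.
$$
The last sum is geometric with ratio $2^{2m-d}$ and has $\log_2 H \leq \log_2 n$
terms, so it is $\lesssim \rho_H^2$. \qed

\subsection{Proof of Lemma \ref{lem:basic}}

By optimality, $y-\htheta=\lambda D^\T z$ for some $z$ with $\|z\|_\infty \leq 1$
and $\langle z,D\htheta\rangle=\|D\htheta\|_1$. Hence $\delta=\htheta-\theta_0$
equals $(\epsilon-D^\T u)+D^\T(u-\lambda z)$, and
$$
\|\delta\|_2^2 = \langle\epsilon-D^\T u,\delta\rangle
+\langle u-\lambda z,D\htheta\rangle-\langle u-\lambda z,D\theta_0\rangle.
$$
The first term is at most $\frac12\|\epsilon-D^\T u\|_2^2+\frac12\|\delta\|_2^2$,
the second is nonpositive, and the third has absolute value at most
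$2\lambda\|D\theta_0\|_1$. Rearranging gives the result. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:thm}

By Proposition \ref{prop:inverse}, we can choose $A$ so that
$\sqrt6\,\|B_H\|_{1\to2} \leq A\rho_H$ for all $H$. Call a scale $H$
\emph{admissible} if $H=1$ or $\lambda \geq A\rho_H\sqrt{\log n}$. We claim that
every admissible $H$ satisfies
\begin{equation}
\label{eq:tradeoff}
\frac1n\E\|\htheta-\theta_0\|_2^2 \lesssim H^{-d}+\frac{\lambda C_n}{n}.
\end{equation}
For $H=1$, apply Lemma \ref{lem:basic} with $u=0$. Otherwise, $B_H^\T\epsilon$
has at most $dn$ entries, each centered Gaussian with variance at most
$\lambda^2/(6\log n)$. The event $F=\{\|B_H^\T\epsilon\|_\infty>\lambda\}$ thus
has probability at most $2dn\,e^{-3\log n}=2d/n^2$. Apply Lemma \ref{lem:basic}
with $u=0$ on $F$. Off $F$, apply it with $u=B_H^\T\epsilon$, for which
$\epsilon-D^\T u=P_H\epsilon$ by \eqref{eq:inverse}. By Cauchy--Schwarz and
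$\E\|\epsilon\|_2^4 \leq 3n^2$,
$$
\E\|\htheta-\theta_0\|_2^2
\leq \E\|P_H\epsilon\|_2^2+\E\big[\|\epsilon\|_2^2\,1_F\big]+4\lambda C_n
\leq \rank(P_H)+\sqrt{6d}+4\lambda C_n.
$$
This proves \eqref{eq:tradeoff}, by \eqref{eq:rank} and $H^d \leq n$.

Now take the largest admissible $H$. If $H=\hmax$, as is always the case for
$s \leq 1/2$, then $H^{-d} \leq 2^d/n$ and we are done. Otherwise $s>1/2$ and the
scale $2H$ is not admissible, that is, $\lambda<A(2H)^{d(2s-1)/2}\sqrt{\log n}$.
Therefore
$$
H^{-d} \lesssim \bigg(\frac{\log n}{\lambda^2}\bigg)^{\frac{1}{2s-1}}
\leq \alpha^{-\frac{2s+1}{2s-1}}\,\frac{\lambda C_n}{n},
$$
where the second inequality is a rearrangement of the hypothesis on $\lambda$.
Substituting into \eqref{eq:tradeoff} proves \eqref{eq:main}. \qed

\section{Proofs of the complementary results}
\label{app:more}

\subsection{Proof of Theorem \ref{thm:sharp}}

Fix a scale $H$. For $h<H$, the entries of $g_h=W_h\epsilon$ are centered Gaussian
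with variance at most $\|P_h\|_{1\to2}^2 \lesssim h^{-d}$. Write
$g_h=g_h'+g_h''$, where $g_h'$ keeps the entries of absolute value at most
$t_h=h^{-d/2}(H/h)^{1/4}$ and $g_h''$ keeps the others. Put
$u=\sum_{h<H}R_{2h}^\T g_h'$. Since $2m-d$ is a positive integer, we have
$m-d/2-1/4>0$, and
$$
\|u\|_\infty \leq \sum_{h<H}\|R_{2h}\|_{1\to1}\,t_h
\lesssim H^{1/4}\sum_{h<H}h^{m-d/2-1/4} \lesssim \rho_H.
$$
So $\|u\|_\infty \leq A'\rho_H$ always holds, for some $A'=A'(k,d)$. The matrix
$D^\T R_{2h}^\T=I-P_{2h}$ fixes $g_h$, and
$\epsilon=P_H\epsilon+\sum_{h<H}g_h$. Hence
$$
\epsilon-D^\T u=P_H\epsilon+\sum_{h<H}(I-P_{2h})g_h''.
$$
With $p=4d+8$, Gaussian moments give
$$
\E\|g_h''\|_2^2 \leq t_h^{-p}\sum_{i=1}^n\E|g_{h,i}|^{p+2}
\lesssim nh^{-d}(h/H)^{d+2}=nH^{-d}(h/H)^2.
$$
As $\sum_{h<H}h/H \leq 1$, Minkowski's inequality and \eqref{eq:rank} yield
$\E\|\epsilon-D^\T u\|_2^2 \lesssim nH^{-d}$. By Lemma \ref{lem:basic},
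\eqref{eq:tradeoff} holds whenever $H=1$ or $\lambda \geq A'\rho_H$. The last
paragraph of Appendix \ref{app:thm} now applies, with $A'$ in place of $A$ and $1$
in place of $\log n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Bumps.}
For every integer $h \in [N]$, there are $M_h=\lfloor N/h\rfloor^d \asymp nh^{-d}$
orthonormal vectors $\psi_b \in \R^n$ with
\begin{equation}
\label{eq:bumps}
\|D\psi_b\|_1 \lesssim h^{d/2-m}.
\end{equation}
To construct them, let $\phi(t)=(t(1-t))_+^{m+1}$, which has $m$ bounded
continuous derivatives on $\R$. The sequence $v_i=\phi(i/(h+1))$, $i \in \Z$, is
supported on $[h]$ and satisfies $\|v\|_1 \leq h$ and $\|v\|_2^2 \asymp h$. At
most $h+m$ of its differences of order $m$ are nonzero, and each has size
$\lesssim h^{-m}$. Take for the $\psi_b$ the translates of
$v^{\otimes d}/\|v\|_2^d$ to $M_h$ disjoint cubes of side $h$ in $[N]^d$. Then
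$\|D\psi_b\|_1 \lesssim h^{1-m}h^{d-1}h^{-d/2}$, which is \eqref{eq:bumps}.

\paragraph{Hypercubes.}
Suppose that $\psi_1,\ldots,\psi_M$ are orthonormal, $0<\tau \leq 1$, and
$\tau\sum_b\|D\psi_b\|_1 \leq C_n$. Draw
$\theta_0=\tau\sum_b\eta_b\psi_b \in \kronset(C_n)$ with independent uniform signs
$\eta_b$. Even if the other signs are revealed, guessing $\eta_b$ is a test
between $N(\tau,1)$ and $N(-\tau,1)$. It fails with probability at least
$\Phi(-1)$, where $\Phi$ is the standard normal distribution function. An
estimator $\tilde\theta$ incurs squared error at least $\tau^2$ in the direction
$\psi_b$ whenever the sign of $\langle\tilde\theta,\psi_b\rangle$ differs from
$\eta_b$. Therefore $R(C_n) \geq \Phi(-1)M\tau^2/n$.

\paragraph{The three terms.}
A single constant unit vector, with $\tau=1$, gives $R(C_n) \gtrsim 1/n$. For the
second term we may therefore assume $C_n \geq 1$, and we use $\lfloor C_n\rfloor$
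bumps with $h=1$ and $\tau$ a small constant. For the third, put
$q=(C_n/n)^{2/(2s+1)} \leq 1$. We may assume $q>1/n$, so that
$h=\lceil q^{-1/d}\rceil \in [N]$. Then $M_h \asymp nq$ and
$M_hh^{d/2-m} \leq nq^{(2s+1)/2}=C_n$. Using all $M_h$ bumps, with $\tau$ a small
constant, gives $R(C_n) \gtrsim q$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

Fix $h \in [N]$. By \eqref{eq:bumps}, every $\tau\psi_b$ lies in $\kronset(C_n)$
for some $\tau \asymp C_nh^{m-d/2}$. The average of $\E\|Sy-\theta_0\|_2^2$ over
these $M_h$ signals is
$$
\|S\|_F^2+\frac{\tau^2}{M_h}\sum_b\|(I-S)\psi_b\|_2^2
\geq \min\Big\{1,\frac{\tau^2}{M_h}\Big\}
\sum_b\Big(\|S\psi_b\|_2^2+\|(I-S)\psi_b\|_2^2\Big)
\geq \frac12\min\{M_h,\tau^2\}.
$$
Thus $R_L(C_n) \gtrsim \min\{h^{-d},h^{2m-d}C_n^2/n\}$. We also have
$R_L(C_n) \geq R(C_n) \gtrsim 1/n$. For $s \leq 1/2$, take $h=1$. For $s>1/2$, put
$q=(C_n^2/n)^{1/(2s)} \leq 1$. We may assume $q>1/n$, and then
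$h=\lceil q^{-1/d}\rceil$ makes both terms in the minimum of order $q$.

For the upper bound, \eqref{eq:rank} and \eqref{eq:inverse} give
$$
\frac1n\E\|P_Hy-\theta_0\|_2^2
=\frac{\rank(P_H)+\|B_HD\theta_0\|_2^2}{n}
\lesssim H^{-d}+\frac{\rho_H^2C_n^2}{n}.
$$
Take $H=\hmax$ if $s \leq 1/2$, and the largest scale $H \leq q^{-1/d}$ if
$s>1/2$. \qed

\subsection{Proof of the claim in Remark \ref{rem:log}}
\label{app:log}

Let $k=0$ and $d=2$. We use the classical argument for the Sobolev inequality in
the plane, as in \citet{nw}. Let $v=(I-P_{\hmax})\theta_0$, which is $\theta_0$
minus its average. Lemma \ref{lem:scale} gives $\|v\|_1 \lesssim NC_n$. Each entry
$|v(i,j)|$ is at most both
$$
f_i=\|v(i,\cdot)\|_1/N+\|\Delta v(i,\cdot)\|_1
\quad\text{and}\quad
g_j=\|v(\cdot,j)\|_1/N+\|\Delta v(\cdot,j)\|_1.
$$
Hence $\|v\|_2^2 \leq (\sum_if_i)(\sum_jg_j) \leq (\|v\|_1/N+C_n)^2 \lesssim C_n^2$.
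The risk of the sample mean is $(1+\|v\|_2^2)/n \lesssim (1+C_n^2)/n$. \qed

\end{document}
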